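\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,fullpage}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mbm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\lb}{\llbracket}
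\newcommand{\rb}{\rrbracket}

\begin{document}
\title{Sharp Conditions for Curing the Raster Grid Pathology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In blind ptychography an object and a probe are to be recovered together from the diffraction patterns of overlapping windows. The known uniqueness theorems for irregular two-dimensional scans give sufficient conditions on the scan and rely on prior knowledge of the probe phase. Here the perturbed raster scans that leave only the scaling and affine phase ambiguities are determined exactly, and the dimension of the ambiguities is computed for the others. For a scan of arbitrary shape with at least $50\%$ overlap, all ambiguities are described by the lattice that the shifts generate. Under small random perturbations the deciding quantity is shown to be double illumination of each pixel, which needs an area overlap of only about $25\%$; no scan works with less than $25\%$. Finally, no prior on the probe phase is needed: the criteria govern recovery from the intensities themselves, for every nonvanishing probe and almost every object, and for almost every probe phase and every nonvanishing object outside an explicit null set.
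\end{abstract}

\maketitle

\section{Introduction}

Ptychography images an extended object by moving a localized coherent beam, the probe, across it and recording a diffraction pattern at each stop. When the probe is also unknown the problem is called blind, and the choice of the stops decides whether it can be solved. A regular raster scan produces periodic artifacts, the raster grid pathology \cite{Thibault}. Experimenters avoid them with irregular scans, such as the Fermat spiral \cite{Huang}, and they use a generous overlap \cite{Bunk}. This paper asks how much irregularity and how much overlap are really needed.

We use the discrete periodic model of \cite{F19}. Let $3\le m<n$, write $\lb k,l\rb=\{k,\dots,l\}$ and put $\cM=\lb0,m-1\rb^2$. The probe is a function $\mu:\cM\to\IC$. The object $f$ is a function on $\IZ_n^2$, regarded as an $n$-periodic function on $\IZ^2$. {\em Throughout, $\mu$ and $f$ have no zeros.} A scan is a nonempty set $\cT=\cT+n\IZ^2$ of positions in $\IZ^2$, and positions are counted modulo $n$. The position $\bt$ illuminates the window $\cM+\bt$ and produces the exit wave
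\[
\psi_\bt(\bx)=\mu(\bx)f(\bx+\bt),\qquad \bx\in\cM .
\]
The data are the Fourier intensities of the $\psi_\bt$ on the standard oversampled $(2m-1)\times(2m-1)$ grid, or equivalently their autocorrelations. A {\em solution} is any pair $(\nu,g)$, with $\nu:\cM\to\IC$ and $g:\IZ_n^2\to\IC$, that has the same data. The pairs
\begin{equation}\label{inherent}
g(\by)=c\,e^{\im\br\cdot\by}f(\by),\qquad \nu(\bx)=c^{-1}e^{\im\theta}e^{-\im\br\cdot\bx}\mu(\bx),
\end{equation}
with $c\in\IC\setminus\{0\}$, $\theta\in\IR$ and $\br\in\frac{2\pi}{n}\IZ^2$, are solutions for every scan. They are the {\em inherent ambiguities}.

The uniqueness question has two halves. The first is {\em local uniqueness}: does every solution satisfy
\begin{equation}\label{local}
\nu(\bx)g(\bx+\bt)=e^{\im\theta_\bt}\psi_\bt(\bx),\qquad\bx\in\cM,\ \bt\in\cT,
\end{equation}
for some block phases $\theta_\bt\in\IR/2\pi\IZ$? In terms of $h=g/f$ and $\alpha=\mu/\nu$, this relation reads
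\begin{equation}\label{amb}
h(\bx+\bt)=e^{\im\theta_\bt}\alpha(\bx),\qquad\bx\in\cM,\ \bt\in\cT .
\end{equation}
An {\em ambiguity} of $\cT$ is a triple $(\alpha,h,(\theta_\bt))$ satisfying \eqref{amb}, with $h$ nonvanishing and $n$-periodic. Each ambiguity gives a solution. We call $\cT$ {\em complete} if all its ambiguities are inherent, that is, have $h(\by)=ce^{\im\br\cdot\by}$. The second half of the question is which scans are complete.

Fannjiang \cite{F19} assumed \eqref{local}, found all ambiguities of the raster scan with step $\tau=n/q$, and considered two ways of perturbing it:
\begin{align}
\bt_{kl}&=\tau(k,l)+(\delta^1_k,\delta^2_l),\label{perturb}\\
\bt_{kl}&=\tau(k,l)+\bd_{kl},\qquad\qquad k,l=0,\dots,q-1.\label{perturb2}
\end{align}
Let $d^i_k=\tau+\delta^i_{k+1}-\delta^i_k>0$ be the steps of \eqref{perturb} and $a^i_k=d^i_k-d^i_{k+1}$. His main result \cite[Theorem 5.5]{F19} is that \eqref{perturb} is complete if, for some index set $J$ and for $i=1,2$,
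\begin{equation}\label{old}
\gcd_{k\in J}a^i_k=1,\qquad d^i_k+d^i_{k+1}\le m,\quad |a^i_k|+\max_jd^i_j\le m-1,\quad |a^i_k|+d^i_k\le2\tau\quad(k\in J).
\end{equation}
He asked whether the analysis extends to patterns such as concentric circles and spirals.

Fannjiang and Chen \cite{FC} improved these conditions, treated \eqref{perturb2} at overlaps above $50\%$, and introduced a general sufficient condition for completeness, the mixing property; see also \cite[Section 7]{FS}. They showed that small perturbations of the square raster need about $50\%$ overlap. They also proved \eqref{local} with high probability for a random probe, under a mask phase constraint: up to a constant, the phase of $\nu$ must be within $\pi/2$ of that of $\mu$ at every pixel. For regular scans in one dimension, uniqueness for generic pairs, up to the raster ambiguities, was proved in \cite{BEE,BCE}.

\subsection{Our contribution}
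We assume only that adjacent windows overlap by two pixels, in the sense of Section \ref{sec:scan}. This is implied by \eqref{old}.

First, we replace \eqref{old} by a necessary and sufficient condition, and we compute the dimension of the ambiguities of \eqref{perturb} in all cases (Theorem \ref{thm:product}). For small perturbations the answer has a closed form (Theorem \ref{thm:small}): with $d_i=\min_kd^i_k$ and $\gamma_i=\gcd_ka^i_k$, the scan is complete {\em if and only if}
\begin{equation}\label{new}
\gcd(d_i,\gamma_i)=1\quad\mbox{and}\quad 2d_i+\gamma_i\le m,\qquad i=1,2.
\end{equation}

Second, we find all ambiguities of any scan that has a position in every square of side $\lfloor m/2\rfloor$. Such a scan is complete exactly when it does not lie in a translate of a proper sublattice of $\IZ^2$ (Theorem \ref{thm:lattice}). At this overlap, that answers the question of \cite{F19} for all patterns at once.

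Third, $O(\log m)$ extra positions, placed anywhere and displaced at random by one pixel, cure any scan (Theorem \ref{thm:extra}). It follows that the threshold for curing a lattice scan by small perturbations is double illumination (Theorem \ref{thm:double}), of which the $50\%$ rule is a special case. Over all scans, the least possible area overlap is $25\%$, up to $O(1/m)$ (Proposition \ref{prop:quarter}).

Finally, we prove \eqref{local} with probability one and with no constraint on $\nu$ (Theorem \ref{thm:local}). The criteria above are therefore criteria for recovery from the intensities (Corollary \ref{cor:data}).

Section \ref{sec:scan} collects basic facts on scans, and Section \ref{sec:local} proves local uniqueness. Section \ref{sec:under} treats arbitrary scans with $50\%$ overlap, Section \ref{sec:raster} the scans \eqref{perturb}, and Section \ref{sec:random} random perturbations. Section \ref{sec:con} lists what remains open.

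\section{Scan patterns}\label{sec:scan}

A square of side $s$ is a translate of $\lb0,s-1\rb^2$, and $\|\cdot\|$ is the maximum norm. The {\em mesh} $\sigma=\sigma(\cT)$ is the least $s$ such that every square of side $s$ contains a position. For \eqref{perturb} it is the largest step. Thus $m-\sigma$ measures the overlap in pixels, and our basic hypothesis will be $\sigma\le m-2$. Two distinct positions are {\em neighbors} if $\|\bt-\bt'\|\le\sigma$.

\begin{lemma}\label{lem:geom}
{\bf (I).} Any two positions are joined by a chain of neighbors.

{\bf (II).} If $\sigma\le m-2$ and $\bt,\bt'$ are neighbors, then there is a third position such that the three windows have at least four pixels in common.
\end{lemma}
\begin{proof}
(I). Move a square of side $\sigma$ by unit steps from one position to the other, and pick a position in each square. Successive picks are equal or neighbors.

(II). We claim that some square of side $\sigma+1$ contains $\bt$, $\bt'$ and a third position. The claim is invariant under reflection in the axes, so we may assume $t_1\le t_1'$ and $t_2\ge t_2'$. Then $(t_1,t_2')+\lb0,\sigma\rb^2$ contains $\bt$ and $\bt'$. Its subsquare $(t_1,t_2')+\lb1,\sigma\rb^2$ contains neither, but does contain a position. This proves the claim. Now all windows with positions in $\bp+\lb0,\sigma\rb^2$ contain $\bp+\lb\sigma,m-1\rb^2$, which has at least four pixels.
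\end{proof}

Put $\cM'=\lb0,m-2\rb^2$. Let $W(\cT)$ be the vector space of $n$-periodic functions $u:\IZ^2\to\IC$ whose {\em profile}
\[
b(\bx)=u(\bx+\bt),\qquad\bx\in\cM',
\]
is the same for all $\bt\in\cT$. It contains the constants. A profile satisfies $b(\bx)=b(\bx')$ whenever $\bx-\bx'\in\cT-\cT$. If $\sigma\le m-1$, then $\cM'+\cT=\IZ^2$, so $u$ is determined by $b$ and is constant when $b$ is.

Write $\be_1,\be_2$ for the unit vectors and $\nabla_ih(\by)=h(\by+\be_i)/h(\by)$.

\begin{lemma}\label{lem:basic}
{\bf (I).} For every ambiguity and every $\bv\in\cT-\cT$ there is a unimodular constant $c_\bv$ such that $\alpha(\bx+\bv)=c_\bv\alpha(\bx)$ whenever $\bx,\bx+\bv\in\cM$.

{\bf (II).} For every ambiguity, $\nabla_ih$ belongs to $W(\cT)$ and has the profile $\nabla_i\alpha$. If $\nabla_1h$ and $\nabla_2h$ are constant, the ambiguity is inherent. In particular, $\cT$ is complete if $\dim W(\cT)=1$.

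{\bf (III).} If $\cT$ is complete, then for each $\bx_0\in\cM$ there is a nonzero $\bv\in\cT-\cT$ with $\bx_0+\bv\in\cM$. In particular, some nonzero $\bv\in\cT-\cT$ has $\|\bv\|\le m/2$.
\end{lemma}
\begin{rmk}
Part (I) is contained in \cite[Lemma 5.1]{FC}. With (III), compare the example on the necessity of $50\%$ overlap in \cite[Section 8]{FC}.
\end{rmk}
\begin{proof}
(I). If $\bv=\bt'-\bt$, evaluate $h(\bx+\bv+\bt)=h(\bx+\bt')$ by \eqref{amb}.

(II). The first statement follows by dividing \eqref{amb} at $\bx+\be_i$ by \eqref{amb} at $\bx$. If $\nabla_ih\equiv z_i$, then $h(\by)=h(0)z_1^{y_1}z_2^{y_2}$, and periodicity gives $z_i^n=1$.

(III). Suppose there is no such $\bv$. Put $\alpha=2$ at $\bx_0$, $h=2$ on $\bx_0+\cT$, and $\alpha=h=1$ elsewhere. This solves \eqref{amb} with $\theta_\bt=0$, and $|h|$ is not constant. For the last statement take $\bx_0=(\lfloor m/2\rfloor,\lfloor m/2\rfloor)$.
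\end{proof}

\section{Local uniqueness}\label{sec:local}

Let $\mbm=(m-1,m-1)$ and $\bx^*=\mbm-\bx$. The twin of a function $\psi$ on $\cM$ is $\psi^*(\bx)=\overline{\psi(\bx^*)}$. It has the same autocorrelation as $\psi$. We begin with an example showing that some objects must be excluded.

\begin{ex}\label{ex:flat}
If $f\equiv1$, then $(\mu^*,f)$ is a solution for every scan. It violates \eqref{local} unless $\mu^*$ is a constant multiple of $\mu$.
\end{ex}

A {\em triple overlap} consists of three distinct positions $\bt_1,\bt_2,\bt_3$ and a pixel $\by$ common to their windows. Its sides $\bu_1=\bt_1-\bt_2$, $\bu_2=\bt_2-\bt_3$, $\bu_3=\bt_3-\bt_1$ add up to zero. They are nonzero modulo $n$, because $0<\|\bu_j\|<m$. We call $f$ {\em balanced} if at every triple overlap
\begin{equation}\label{balanced}
f(\by+\bu_1)f(\by+\bu_2)f(\by+\bu_3)=f(\by-\bu_1)f(\by-\bu_2)f(\by-\bu_3).
\end{equation}
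We consider two models, one with a random probe and one with a random object:
\begin{itemize}
\item[(P)] $f$ and $|\mu|$ are fixed, and the phases $\varphi(\bx)=\arg\mu(\bx)$, $\bx\in\cM$, have a joint density;
\item[(O)] $\mu$ is fixed, and $f$ has a density on $\IC^{n\times n}$.
\end{itemize}

\begin{theorem}\label{thm:local}
Let $\sigma\le m-2$ and assume (P) or (O). With probability one, every solution satisfies either \eqref{local} or
\begin{equation}\label{twin}
\nu(\bx)g(\bx+\bt)=e^{\im\theta_\bt}\psi^*_\bt(\bx)\qquad\mbox{for all }\bx\in\cM,\ \bt\in\cT .
\end{equation}
The alternative \eqref{twin} can occur only if $f$ is balanced.
\end{theorem}
\begin{rmk}
Step 1 below is known \cite{Hayes,HM,F12} and is included for completeness. Step 2 uses an identity in the spirit of the closure relations of interferometry. A related identity, for three equally spaced windows on a line, appears in \cite[(3.4)]{BCE}. Unlike \cite[Theorem 3.3]{FC}, we need no phase constraint, but we do not allow $f$ to vanish.
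\end{rmk}
\begin{proof}
{\em Step 1: a single window.} Let $\Psi(\bz)=\sum_\bx\psi_\bt(\bx)\bz^\bx$. It has degree exactly $m-1$ in each variable. If it is reducible, it is a product of nonconstant polynomials of bidegrees $(j,k)$ and $(j',k')$, where $j+j'=k+k'=m-1$. Then $jk'+j'k\ge1$. The products with given bidegrees lie in an algebraic set of dimension at most
\[
(j+1)(k+1)+(j'+1)(k'+1)-1=m^2-jk'-j'k<m^2 .
\]
So there is a nonzero polynomial $Q$ on $\IC^{\cM}$ with $Q(\psi_\bt)=0$ whenever $\Psi$ is reducible. Under (O), $Q(\psi_\bt)$ is a nonzero polynomial in $f$. Under (P), it is a nonzero trigonometric polynomial in $\varphi$. Hence, almost surely, $\Psi$ is irreducible for every $\bt$.

Let $\phi_\bt(\bx)=\nu(\bx)g(\bx+\bt)$ be an exit wave of a solution, and let $\Phi,\Phi^*,\Psi^*$ be the polynomials of $\phi_\bt,\phi_\bt^*,\psi_\bt^*$. Equality of the autocorrelations means $\Phi\Phi^*=\Psi\Psi^*$. Thus $\Psi$ divides $\Phi$ or $\Phi^*$. Comparing degrees, the quotient is a constant, and the same equation shows that it is unimodular. So $\phi_\bt$ is a unimodular multiple of $\psi_\bt$ or of $\psi^*_\bt$. Label $\bt$ {\em direct} or {\em twin} accordingly, choosing either label if both apply.

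{\em Step 2: three windows.} Given a triple overlap, put $\bx_j=(\by-\bt_j)^*=\mbm-\by+\bt_j\in\cM$. Since $\bx_j+\bt_k=\bx_k+\bt_j$, the exit waves $\phi_j=\phi_{\bt_j}$ satisfy
\begin{equation}\label{closure}
\frac{\phi_1(\bx_2)\,\phi_2(\bx_3)\,\phi_3(\bx_1)}{\phi_1(\bx_3)\,\phi_2(\bx_1)\,\phi_3(\bx_2)}=1 .
\end{equation}
Indeed, numerator and denominator both equal $\prod_j\nu(\bx_j)\prod_{j<k}g(\bx_j+\bt_k)$. Constant factors in the $\phi_j$ cancel. So \eqref{closure} remains true when each $\phi_j$ is replaced by $\psi_{\bt_j}$ or $\psi^*_{\bt_j}$, according to its label. Call the resulting quotient $C$. It depends on the solution only through the three labels.

{\em Step 3: all labels agree.} Suppose both labels occur. By Lemma \ref{lem:geom}, there are three positions, not all with the same label, whose windows share at least four pixels. Number them so that $\bt_2$ and $\bt_3$ have the same label, and choose a common pixel with $2\by\ne\mbm+\bt_2+\bt_3$. Then $\bx_3\notin\{\bx_2,\bx_2^*\}$. There are countably many such labelled triple overlaps, so it suffices to show that $C\ne1$ almost surely for each of them.

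Assume (P). The probe values at $\bx_1$ or $\bx_1^*$ cancel, and $C$ is a nonzero constant depending on $f$ times
\[
\left[\frac{\mu(\bx_3)\,\overline{\mu(\bx_2^*)}}{\mu(\bx_2)\,\overline{\mu(\bx_3^*)}}\right]^{\pm1},
\]
with the plus sign when $\bt_1$ is twin. The bracket has the argument $\varphi(\bx_3)+\varphi(\bx_3^*)-\varphi(\bx_2)-\varphi(\bx_2^*)$, in which $\varphi(\bx_3)$ has a positive coefficient. This takes a prescribed value modulo $2\pi$ with probability zero.

Assume (O). Now $C$ is a nonzero constant times a Laurent monomial in the values of $f$ and $\bar f$. The first window contributes a quotient of two values at pixels that differ by $\pm\bu_2$, hence are distinct modulo $n$. These two are values of $f$ and the other four are values of $\bar f$, or the reverse. So they do not cancel, and $C$ is a nonconstant real-analytic function on the connected set $(\IC\setminus\{0\})^{n\times n}$. Its level sets are null.

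{\em Step 4: all labels twin.} If \eqref{twin} holds, then $\phi_j(\bx_k)$ is $e^{\im\theta_{\bt_j}}$ times the conjugate of $\mu(\by-\bt_k)f(\by+\bt_j-\bt_k)$. The probe cancels in \eqref{closure}, and what remains is the conjugate of \eqref{balanced}.
\end{proof}

\begin{cor}\label{cor:data}
Let $\sigma\le m-2$.

{\bf (I).} If $n>2\sigma$, or if $\cT$ is complete, the balanced objects lie in the zero set of a nonzero cubic polynomial.

{\bf (II).} Assume (O), or assume (P) with $f$ not balanced. If $\cT$ is complete, then with probability one every solution has the form \eqref{inherent}. If $\cT$ is not complete, every pair $(\mu,f)$ has other solutions.

{\bf (III).} Assume (P) with any $f$. If $\cT$ is complete, then with probability one there are at most two solutions up to the inherent ambiguities.
\end{cor}
\begin{proof}
(I). There are neighbors $\bt_1,\bt_2$ with $2(\bt_1-\bt_2)\notin n\IZ^2$. This is clear if $n>2\sigma$. If there were none, then by Lemma \ref{lem:geom}(I) the set $\cT-\cT$ would lie in the proper sublattice $\IZ^2\cap\frac n2\IZ^2$. Any nonconstant positive $h$ that is periodic under this sublattice would give an ambiguity, so $\cT$ would not be complete.

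Extend $\bt_1,\bt_2$ to a triple overlap by Lemma \ref{lem:geom}(II). Modulo $n$, the side $\bu_1$ differs from $-\bu_1$. It also differs from $-\bu_2$ and $-\bu_3$, since $\bu_3$ and $\bu_2$ are nonzero. So the variable $f(\by+\bu_1)$ occurs on only one side of \eqref{balanced}.

(II) follows from (I), Theorem \ref{thm:local} and the definition of completeness.

(III). Two solutions that both satisfy \eqref{local}, or both satisfy \eqref{twin}, have no zeros and differ by an ambiguity of $\cT$.
\end{proof}

From now on we study completeness, which depends only on the scan and on $m$.

\section{Ambiguities of under-shifted scans}\label{sec:under}

Extending the terminology of \cite{F19}, we call a scan of any shape {\em under-shifted} if $\sigma\le m/2$. Since $m\ge3$, this implies $\sigma\le m-2$. Let $\Lambda\supseteq n\IZ^2$ be the lattice generated by $\cT-\cT$, and fix $\bt_0\in\cT$.

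\begin{ex}\label{ex:bloch}
Let $P$ be a nonvanishing $\Lambda$-periodic function, $\br\in\frac{2\pi}n\IZ^2$ and $\theta\in\IR$. For every scan,
\begin{equation}\label{bloch}
h(\by)=e^{\im\br\cdot\by}P(\by),\qquad\alpha(\bx)=e^{-\im\theta}h(\bx+\bt_0),\qquad\theta_\bt=\theta+\br\cdot(\bt-\bt_0)
\end{equation}
is an ambiguity. For $\cT=\tau\IZ^2$ these are the ambiguities found in \cite[Theorem 4.3]{F19}.
\end{ex}

\begin{theorem}\label{thm:lattice}
If $\sigma\le m/2$, then every ambiguity has the form \eqref{bloch}. In particular, $\cT$ is complete if and only if $\Lambda=\IZ^2$.
\end{theorem}
\begin{rmk}
The condition $\Lambda=\IZ^2$ says that the $2\times2$ minors of the matrix with columns $\bt-\bt_0$, $n\be_1$, $n\be_2$ have greatest common divisor one. The theorem applies to \eqref{perturb2} when $\|\bd_{kl}\|\le\Delta$ and $\tau+2\Delta\le m/2$. It applies equally to circular and spiral patterns rounded to the pixel grid. The bound $m/2$ cannot be raised by one pixel (Example \ref{ex:sharp}).

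Spreading a relation from the probe to the whole object by a covering argument is the device behind \cite[Lemma 5.2]{F19} and the mixing schemes of \cite{FC}. The point here is that under-shifting alone makes it work for a set of generators of $\Lambda$.
\end{rmk}
\begin{proof}
Let $\bv$ be the difference of two neighbors. The rectangle $R=\cM\cap(\cM-\bv)$ has both sides at least $m-\sigma\ge\sigma$. So for each $\by\in\IZ^2$ the set $\by-R$ contains a position $\bt$. With $\bx=\by-\bt\in R$, Lemma \ref{lem:basic}(I) gives
\[
h(\by+\bv)=e^{\im\theta_\bt}\alpha(\bx+\bv)=c_\bv e^{\im\theta_\bt}\alpha(\bx)=c_\bv h(\by).
\]
The vectors $\bv$ for which $h(\cdot+\bv)/h$ is a unimodular constant $\chi(\bv)$ form a group, and $\chi$ is a character of it. By Lemma \ref{lem:geom}(I) the group contains $\Lambda$, and $\chi=1$ on $n\IZ^2$. A character of $\Lambda/n\IZ^2$ extends to $\IZ_n^2$. Hence $\chi(\bv)=e^{\im\br\cdot\bv}$ on $\Lambda$ for some $\br\in\frac{2\pi}n\IZ^2$, and $P(\by)=e^{-\im\br\cdot\by}h(\by)$ is $\Lambda$-periodic. The formulas for $\alpha$ and $\theta_\bt$ follow from \eqref{amb}, with $\theta=\theta_{\bt_0}$.

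If $\Lambda=\IZ^2$, then $P$ is constant. Otherwise Example \ref{ex:bloch} allows a nonconstant $|h|$.
\end{proof}

\section{Perturbed raster scan}\label{sec:raster}

The scan \eqref{perturb} is a product $\cT=T_1\times T_2$ of $n$-periodic subsets of $\IZ$. We consider all such products. Let $D_i$ be the set of steps of $T_i$, that is, of differences of consecutive elements. Then $\sigma=\max(D_1\cup D_2)$.

A word of length $L$ is a function $b$ on $\lb0,L-1\rb$. It has period $d$ if $b(x+d)=b(x)$ whenever both sides are defined. For a finite set $D$ of positive integers, let $G(D,L)$ be the graph on $\lb0,L-1\rb$ with the edges $\{x,x+d\}$, $d\in D$. Let $\kappa(D,L)$ be its number of connected components. Equivalently, $\kappa(D,L)$ is the dimension of the space of words of length $L$ having every $d\in D$ as a period. We shall use the following classical result.

\begin{theorem}[Fine and Wilf \cite{FW}]\label{thm:FW}
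A word of length at least $d+d'-\gcd(d,d')$ with periods $d$ and $d'$ has the period $\gcd(d,d')$.
\end{theorem}

\subsection{General perturbation}

The ambiguities of a scan form a Lie group under pointwise multiplication. The inherent ones form a subgroup of real dimension three, since $\br$ in \eqref{inherent} is discrete.

\begin{theorem}\label{thm:product}
Let $\cT=T_1\times T_2$ have $\sigma\le m-2$, and put $\kappa_i=\kappa(D_i,m)$, $\kappa_i'=\kappa(D_i,m-1)$.

{\bf (I).} We have $\kappa_i'\ge\kappa_i$, and the group of ambiguities has real dimension
\begin{equation}\label{dim}
2\kappa_1\kappa_2+(\kappa_1'-\kappa_1)+(\kappa_2'-\kappa_2)+1 .
\end{equation}

{\bf (II).} The scan is complete if and only if $\kappa_1'=\kappa_2'=1$.
\end{theorem}
\begin{rmk}
Completeness depends only on which steps occur, and not on their order.

Part (II) contains \cite[Theorem 5.5]{F19}. Assume \eqref{old}. Some $a^i_k$ is nonzero, so all steps are at most $m-2$. By Theorem \ref{thm:FW}, a word of length $m-1$ with the periods $D_i$ has the periods $\gcd(d^i_k,d^i_{k+1})$, $k\in J$. These are at most $m/2$, so repeated use of Theorem \ref{thm:FW} shows that their greatest common divisor is a period. That number divides every $a^i_k$, $k\in J$, so it is one.
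\end{rmk}
\begin{proof}
(I). Take logarithms in \eqref{amb} near the identity and separate real and imaginary parts. The dimension is then $\dim V_0+\dim V$. Here $V$ is the space of real solutions $(A,H,\theta)$ of
\begin{equation}\label{linear}
H(\bx+\bt)=A(\bx)+\theta_\bt,\qquad\bx\in\cM,\ \bt\in\cT,
\end{equation}
with $H$ $n$-periodic, and $V_0$ is the subspace where $\theta=0$. If $\Theta$ is the space of all $\theta$ that occur in $V$, the dimension equals $2\dim V_0+\dim\Theta$.

A positive element of $T_i-T_i$ is a sum of steps. Hence two points of $\lb0,L-1\rb$ whose difference is in $T_i-T_i$ are joined by a monotone path in $G(D_i,L)$. Now the formula $H(\bx+\bt)=A(\bx)$ is consistent exactly when $A(\bx)=A(\bx')$ for $\bx-\bx'\in\cT-\cT$. In that case it defines a periodic $H$ on all of $\IZ^2$. The consistency condition says that $A$ is constant on each product of a component of $G(D_1,m)$ and a component of $G(D_2,m)$. So $\dim V_0=\kappa_1\kappa_2$.

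Next consider the one-dimensional version of \eqref{linear}, with $x\in\lb0,m-1\rb$ and $t\in T_i$. The word $B(x)=A(x+1)-A(x)$ has length $m-1$ and must have all the periods in $D_i$. Conversely, each such word defines an $n$-periodic function $u$ on $\IZ$ by $u(x+t)=B(x)$. If $A$ and $H$ are any functions with the increments $B$ and $u$, then $H(x+t)-A(x)$ does not depend on $x$. The only remaining requirement is that $H$ be periodic, namely $\sum_{y=0}^{n-1}u(y)=0$. This is a nontrivial linear condition on $B$, since it fails for $B\equiv1$. Counting the two constants of summation, the solution space has dimension $(\kappa_i'-1)+2$. Its subspace $\theta=0$ has dimension $\kappa_i$, as above. So the space $\Theta_i$ of one-dimensional block phases has dimension $\kappa_i'-\kappa_i+1$. It contains the constants, whence $\kappa_i'\ge\kappa_i$.

We claim that $\Theta$ consists of the sums $\theta^1(t_1)+\theta^2(t_2)$ with $\theta^i\in\Theta_i$. Each such sum occurs, because the sum of two one-dimensional solutions solves \eqref{linear}. Conversely, let $t_1$ and $t_1+d$ be consecutive in $T_1$. Evaluating $H(t_1+d,t_2)$ in two ways gives
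\[
\theta_{(t_1+d,t_2)}-\theta_{(t_1,t_2)}=A(d,0)-A(0,0),
\]
which does not depend on $t_2$. So $\theta$ splits as $\theta^1(t_1)+\theta^2(t_2)$. Restricting \eqref{linear} to one row and to one column shows that $\theta^i\in\Theta_i$. The splitting is unique up to a constant, so $\dim\Theta=\dim\Theta_1+\dim\Theta_2-1$. This proves \eqref{dim}.

(II). If the scan is complete, then \eqref{dim} equals three, which forces $\kappa_i=\kappa_i'=1$. Conversely, let $\kappa_1'=\kappa_2'=1$, and let $b$ be the profile of an element of $W(\cT)$. Along direction $i$, it consists of words of length $m-1$ with the periods $D_i$. So $b$ is constant, and Lemma \ref{lem:basic}(II) applies.
\end{proof}

\subsection{Small perturbation}

The numbers $\kappa(D,L)$ are computed by a Euclidean algorithm. The reduction step is due to Tijdeman and Zamboni \cite{TZ}; see also \cite{Holub}. We recall its proof.

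\begin{lemma}\label{lem:euclid}
Let $d=\min D\le L$ and $D'=\{d\}\cup\{d'-d:d'\in D,\ d'>d\}$. Then
\[
\kappa(D,L)=\kappa(D',L-d)+\max(0,2d-L).
\]
\end{lemma}
\begin{proof}
Replace each edge $\{x,x+d'\}$ with $d'>d$ by $\{x,x+d'-d\}$. The components do not change, because $x+d'-d$ is joined to $x+d'$. The new graph induces $G(D',L-d)$ on $\lb0,L-d-1\rb$. A vertex $x\ge L-d$ is now joined only to $x-d$ if $x\ge d$, and is isolated if $x<d$. There are $\max(0,2d-L)$ vertices of the second kind.
\end{proof}

Put $d_i=\min D_i$, $\rho_i=\max D_i-d_i$ and $\gamma_i=\gcd\{d-d_i:d\in D_i\}$, with $\gamma_i=0$ if all steps are equal. For \eqref{perturb} we have $\gamma_i=\gcd_ka^i_k$.

\begin{theorem}\label{thm:small}
Let $\cT=T_1\times T_2$ have $\sigma\le m-2$ and $d_i+2\rho_i\le m$ for $i=1,2$. Then $\cT$ is complete if and only if \eqref{new} holds.
\end{theorem}
\begin{rmk}
The hypotheses hold for \eqref{perturb} if $|\delta^i_k|\le\Delta$, $1\le\Delta<\tau/2$ and $\tau+6\Delta\le m$. This includes the values $m=60$, $\tau=30$, $\Delta=4$ used in the simulations of \cite{F19}.
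\end{rmk}
\begin{proof}
Drop the index $i$. By Theorem \ref{thm:product} we must show that $\kappa(D,m-1)=1$ exactly when $\gcd(d,\gamma)=1$ and $2d+\gamma\le m$. If $\gamma=0$, then $\kappa(D,m-1)=d$, and both statements mean $d=1$.

Let $\gamma\ge1$ and $L=m-1-d$. The hypotheses give $L>\rho\ge\gamma$ and $L\ge2\rho-1$. The positive numbers $d'-d$, $d'\in D$, are at most $\rho$. By repeated use of Theorem \ref{thm:FW}, a word of length $L$ has all of them as periods if and only if it has the period $\gamma$. Lemma \ref{lem:euclid} therefore gives
\[
\kappa(D,m-1)=\kappa(\{d,\gamma\},L)+\max(0,d-L).
\]
This equals one exactly when $L\ge d$ and $G(\{d,\gamma\},L)$ is connected.

Suppose that is the case. The vertices $0$ and $1$ are joined by a path, so $\gcd(d,\gamma)=1$. The graph has at most $(L-d)+(L-\gamma)$ edges and needs at least $L-1$. Hence $L\ge d+\gamma-1$, which is the inequality $2d+\gamma\le m$. Conversely, these two conditions give $L\ge d$, and they give connectedness by Theorem \ref{thm:FW}.
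\end{proof}

\begin{ex}
Let $m=60$, and repeat the same list of steps cyclically in both directions.
\begin{itemize}
\item The steps $29,31$ give a complete scan, although every $a^i_k$ is even.
\item The steps $29,33,34$ give a complete scan, although any two consecutive steps add up to more than $m$.
\item The steps $29,29,32$ give an incomplete scan, although they are coprime and the mean overlap is $50\%$.
\end{itemize}
None of these is decided by \eqref{old}.
\end{ex}

\begin{ex}\label{ex:sharp}
Let $m\ge6$ be even and $D_1=D_2=\{m/2,m/2+1\}$. Then $\Lambda=\IZ^2$ and $\sigma=m/2+1$. But $2d_i+\gamma_i=m+1$, so the scan is not complete. Thus the hypothesis of Theorem \ref{thm:lattice} is sharp.
\end{ex}

\section{Randomly perturbed scans}\label{sec:random}

\subsection{The raster scan}
For the random version of \eqref{perturb2} on a large object, the threshold can be located to the pixel.

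\begin{prop}\label{prop:raster}
In \eqref{perturb2}, let the $\bd_{kl}$ be independent and uniform on $\lb-\Delta,\Delta\rb^2$, where $1\le\Delta<\tau/2$ and $\tau+2\Delta\le m-2$. If $\tau-2\Delta>m/2$, the scan is never complete. If $\tau-2\Delta\le m/2$, it is complete with probability at least
\[
1-4\left(1-(2\Delta+1)^{-4}\right)^{q\lfloor q/2\rfloor}.
\]
\end{prop}
\begin{proof}
Put $d=\tau-2\Delta$. Distinct positions are at distance at least $d$, so the first statement follows from Lemma \ref{lem:basic}(III).

Let $d\le m/2$. Suppose that $\cT-\cT$ contains $\bu=(d,0)$ and $\bv=(d,1)$, and let $\bx\in\cM'$. We use Lemma \ref{lem:basic}(I). If $x_1<m-d$, then $c_\bv\alpha(\bx)=\alpha(\bx+\bv)=c_\bu\alpha(\bx+\be_2)$. Otherwise $x_1\ge d$, and then $\alpha(\bx+\be_2)=c_\bv\alpha(\bx-\bu)$ and $\alpha(\bx)=c_\bu\alpha(\bx-\bu)$. In both cases $\nabla_2\alpha(\bx)=c_\bv/c_\bu$. In the same way, the differences $(0,d)$ and $(1,d)$ make $\nabla_1\alpha$ constant on $\cM'$. By Lemma \ref{lem:basic}(II), these four differences make the scan complete.

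In each direction there are $q\lfloor q/2\rfloor$ disjoint pairs of adjacent grid points. Each pair realizes a given one of the two differences for that direction with probability at least $(2\Delta+1)^{-4}$, independently of the other pairs. A union bound finishes the proof.
\end{proof}

\subsection{Arbitrary scans}
In a general scan no difference need be repeated, even approximately, and another argument is required. A {\em jitter of width $w\ge2$} is a random vector uniform on $\lb0,w-1\rb^2$. The case $w=2$ is a displacement by at most one pixel.

\begin{theorem}\label{thm:extra}
Let $\cT_0$ be any scan with $\sigma(\cT_0)\le m-2$, and let $\bs_1,\dots,\bs_K\in\IZ^2$ be arbitrary. Add to $\cT_0$ the positions $\bs_k+\bd_k$, where the $\bd_k$ are independent jitters of width $w$. The resulting scan is complete with probability at least $1-m^2(8/9)^K$.
\end{theorem}
\begin{rmk}
So $K\ge9\ln(m^2/\varepsilon)$ extra patterns give a failure probability of at most $\varepsilon$, whatever the size of the object.
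\end{rmk}
\begin{proof}
Let $\cT_k$ be the scan after $k$ additions, $W_k=W(\cT_k)$ and $N_k=\dim W_k-1\ge0$. An element $u$ of $W_0$ is determined by its profile $b$, so $N_0<m^2$.

Condition on $\bd_1,\dots,\bd_{k-1}$. For $\bp\in\IZ^2$ let
\[
U_\bp=\{u\in W_{k-1}:\ u(\bx+\bp)=b(\bx)\mbox{ for all }\bx\in\cM'\},
\]
so that $W_k=U_{\bs_k+\bd_k}$. Suppose $u\in U_\bp\cap U_{\bp+\be_1}\cap U_{\bp+\be_2}$. Whenever $\bx,\bx+\be_i\in\cM'$, we have
\[
b(\bx+\be_i)=u(\bx+\be_i+\bp)=b(\bx).
\]
So $b$ is constant, and hence so is $u$. The three subspaces thus meet in the constants, and their codimensions in $W_{k-1}$ add up to at least $N_{k-1}$.

A square of side $w$ contains $\lfloor w/2\rfloor^2\ge w^2/9$ disjoint triples $\{\bp,\bp+\be_1,\bp+\be_2\}$. Therefore the conditional expectation of the codimension of $W_k$ in $W_{k-1}$ is at least $N_{k-1}/9$. By induction, $\mathbb{E}N_K\le m^2(8/9)^K$. Markov's inequality gives the same bound for the probability that $N_K\ge1$. If $N_K=0$, the scan is complete by Lemma \ref{lem:basic}(II).
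\end{proof}

We now perturb a nominal scan $\cS$ without adding positions. A perturbation of width $w$ moves each position, together with its periodic copies, by a vector in $\lb0,w-1\rb^2$. Let $\sigma_2(\cS)$ be the least $s$ such that every square of side $s$ contains at least two positions. Thus $\sigma_2\le m$ means that every pixel is illuminated at least twice.

\begin{theorem}\label{thm:double}
{\bf (I).} Let $\cS$ be any scan with $\sigma_2(\cS)\le m-w-1$, and move its positions by independent jitters of width $w$. The resulting scan has mesh at most $m-2$, and it is complete with probability at least
\[
1-m^2(8/9)^{\lfloor n/(2m)\rfloor^2}.
\]

{\bf (II).} Let $\cS$ be a lattice with $\sigma(\cS)\le m$ and $\sigma_2(\cS)\ge m+2w-1$. Then no perturbation of width $w$ is complete.
\end{theorem}
\begin{proof}
(I). Put $s=\sigma_2(\cS)<m$. Select one position in each of the squares $2m(k,l)+\lb0,s-1\rb^2$, $0\le k,l<\lfloor n/(2m)\rfloor$. No square of side $s$ contains two selected positions, periodic copies included. So the unselected positions have mesh at most $s$. After the perturbation their mesh is at most $s+w-1\le m-2$. Condition on their jitters and apply Theorem \ref{thm:extra} to the selected positions.

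(II). Some square $S$ of side $m+2w-2$ contains at most one lattice point. The concentric square of side $m$ contains one. After a lattice translation this point is $0$, and the smaller square is $\cM-\bx_0$ for some $\bx_0\in\cM$. Every nonzero difference $\bv$ of perturbed positions is within distance $w-1$ of a nonzero lattice point. If $\bx_0+\bv\in\cM$, that lattice point would lie in $S$, which is impossible. Now apply Lemma \ref{lem:basic}(III).
\end{proof}

\begin{ex}
The square raster has $\sigma_2=2\tau$, so Theorem \ref{thm:double} recovers the $50\%$ rule, with about $4n^2/m^2$ patterns.

Now let $\cS$ be generated by $(\ell,\ell)$ and $(\ell,-\ell)$, where $\ell=\lfloor(m-3)/2\rfloor\ge1$ and $2\ell$ divides $n$. Every square of side $2\ell$ contains two of its points, so part (I) applies with $w=2$. This scan uses about $2n^2/m^2$ patterns. Any two of its windows share at most a fraction $1/4+O(1/m)$ of their area.
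\end{ex}

The fraction $1/4$ cannot be lowered. It can be attained together with an asymptotically minimal number of patterns.

\begin{prop}\label{prop:quarter}
Every complete scan has at least $n^2/m^2$ positions, and two of its windows share at least $m^2/4$ pixels. Conversely, let $m\ge5$ and $n=q(m-2)$ with $q\ge4$. Then there is a complete scan with $\sigma\le m-2$ and $q^2+2$ positions in which no two windows share more than $(m/2+3)^2$ pixels.
\end{prop}
\begin{proof}
A complete scan illuminates every pixel, since $h$ is unconstrained elsewhere. This gives the first bound. The second follows from Lemma \ref{lem:basic}(III).

For the converse put $\tau=m-2$ and $\ell=\lfloor\tau/2\rfloor$. Add to the raster $\tau\IZ^2$ the positions $\bs_1=(\ell,\ell-1)$ and $\bs_2=(\ell+1+2\tau,\ell)$. The two new windows are disjoint, and two raster windows share at most $2m$ pixels. Each coordinate of $\bs_j$ is at distance at least $\tau/2-2$ from $\tau\IZ$. This gives the bound on the overlaps.

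Let $u\in W(\cT)$. Since $\cM'\supseteq\lb0,\tau-1\rb^2$, the function $u$ is $\tau\IZ^2$-periodic. The relation $u(\bx+\bs_j)=u(\bx)$ holds on $\cM'$, hence everywhere. So $(\ell,\ell-1)$ and $(\ell+1,\ell)$ are periods of $u$. Their determinant is one, so $u$ is constant. By Lemma \ref{lem:basic}(II) the scan is complete.
\end{proof}

\section{Conclusions}\label{sec:con}

Whether the perturbed raster scan \eqref{perturb} is free of artifacts is decided by the connectedness of two graphs on $m-1$ vertices, and for small perturbations by the two conditions \eqref{new}. For under-shifted scans of any shape, the only obstruction is a sublattice containing the differences of the positions. Under random perturbation, a lattice scan is cured at the point where every pixel is illuminated twice, up to a margin proportional to the size of the perturbation. By Corollary \ref{cor:data}, these statements concern the diffraction data themselves, with no prior on the probe phase. Example \ref{ex:flat} shows that an exceptional set of objects cannot be avoided.

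We have not given a comparable deterministic criterion for scans that are neither products nor under-shifted. We have also kept the periodic boundary condition and the assumption that object and probe have no zeros. Finally, our results concern uniqueness only. Stability under noise may well require more overlap than the minimum found here.

\end{document}
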